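# Optimal Dynamic Median Consensus over a Noisy Broadcast Channel with Drifting Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $n$ agents, all within range of each other, can track the median of their measurements when they take turns broadcasting single bits. The measurements have polynomial range and move by at most $v$ per communication cycle. Each link flips bits independently, with an unknown probability that is bounded away from $1/2$ and drifts by at most $\delta$ per cycle. For large odd $n$, the least expected steady-state error over all protocols is
$$\Theta\Big(v\,\min\Big\{\log\log n,\ 1+\frac{\log n}{\log(1/\delta)}\Big\}\Big).$$
An error of order $v$ is therefore attainable exactly when the drift is polynomially small in $n$. The lower bound follows from an indistinguishability theorem for majority votes, which holds even if every error rate is known to within $\delta$ and the margin is $n^{1/500}$. For constant uncertainty and polynomially small failure probability, we also show that voting becomes easy at margin $n^{1/2\pm o(1)}$, given shared randomness.

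## I. Introduction

Underwater sensors deployed for long periods have to agree on the value of a changing quantity, even though some of them report outliers. Vasiljević, Petrović, Arbanas and Bogdan [1] address this by tracking the median. They adapt the sign-based rule of Franceschelli, Giua and Pisano [2] to an acoustic channel on which one robot speaks at a time. In their lake experiment all robots were within range, but link quality was uneven: one robot lost about twice the overall share of packets. Their simulations show that an unreliable channel slows convergence considerably. Yu, Chen and Kar [3] prove convergence to the median of fixed values under observation noise and random link failures. These works analyse particular update rules. They leave open how much accuracy an unreliable and changing channel must cost.

One-bit transmissions on a shared noisy channel form El Gamal's noisy broadcast model [4]. Gallager [5] collects one bit from each agent with $O(n\log\log n)$ transmissions, which Goyal, Kindler and Saks [6] proved optimal. If the error rate is known exactly, $O(n)$ transmissions suffice for majority [7] and for the sum [6]. Feige and Kilian [8] and Newman [9] assume only an upper bound on the rate, and give efficient protocols for OR and related functions. The lower bound of Dutta et al. [10] relies on a short transmission range. Channels that only erase bits admit faster protocols [11].

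A deployed group lies between these two assumptions on the error rate. It can measure its links while it works, but the measurements go stale. **The main contribution** of this paper is the optimal tracking error, up to constant factors, for every speed of drift on the complete topology (Theorem 1). Calibration improves the order of the error only when the drift is below $n^{-1/\log\log n}$. The proof determines the cost of a single vote at every calibration accuracy (Theorem 2). A further result locates the rank accuracy that an uncalibrated group can reach quickly and with high probability (Theorem 3).

Several tools are borrowed. The passage to a noiseless board follows [6], and aggregating one-bit reports of noisy counts follows [7]. Inverting an estimated channel inside a decoder resembles probabilistic error cancellation [12]. Polynomial extrapolation is used as in moment-matching lower bounds [13], and the last step of Section IV is in the spirit of the cut-and-paste argument of [14].

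Section II defines the model. Section III gives the protocol and the main theorems, Section IV proves the lower bounds, and Section V treats rank accuracy. Section VI concludes.

## II. Preliminaries

### A. Problem description

There are $n$ agents, with $n$ odd and large. Time $t$ counts communication cycles. At the start of cycle $t$, agent $i$ obtains a measurement $z_i(t)$ and forms an estimate $x_i(t)$ of the median $m(\mathbf z(t))$. We assume
$$|z_i(t+1)-z_i(t)|\le v,\qquad |z_i(t)|\le n^{10}v. \tag{1}$$
The median then also moves by at most $v$ per cycle. Any other fixed positive exponent could replace 10.

A *vote* is the one-time problem in which agent $j$ holds a sign $s_j\in\{-1,+1\}$ and the agents must find the majority sign. Its *margin* is $|S-n/2|$, where $S$ is the number of plus signs. A wrong answer misses the median in rank by about the margin.

### B. Communication scheme

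In every cycle each agent broadcasts one bit, in round-robin order. Agent $r$ receives the bit of agent $j$ flipped with probability $\varepsilon_{jr}(t)$. All flips are independent. For a fixed $\bar\varepsilon\in(0,1/2)$ and some $\delta\in[0,1/2]$,
$$0\le\varepsilon_{jr}(t)\le\bar\varepsilon,\qquad |\varepsilon_{jr}(t+1)-\varepsilon_{jr}(t)|\le\delta. \tag{2}$$
The agents know $n,v,\bar\varepsilon,\delta$, but not the rates. Protocols may use unlimited memory and shared randomness. The optimal tracking error is
$$E^*(\delta)=\inf_{\text{protocols}}\ \limsup_{t\to\infty}\ \sup\ \mathbb E\max_i|x_i(t)-m(\mathbf z(t))|,$$
where the supremum is over deterministic measurements and rates satisfying (1) and (2).

The channel is *calibrated within $\eta$* during a vote if each receiver knows, for each incoming link, a number in $[0,\bar\varepsilon]$ that stays within $\eta$ of the rate of that link.

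A lost bit can be replaced by a coin flip, so the upper bounds cover independent losses whenever the resulting rates satisfy (2). The lower bounds use undetected errors.

Logarithms are natural, and constants may depend on $\bar\varepsilon$. We write $X\lesssim Y$ for $X\le n^{o(1)}Y$, and call an event *likely* if it has probability $1-o(1)$.

**Table I. Main variables**

| Variable | Meaning |
|---|---|
| $z_i,\ x_i$ | measurement and estimate of agent $i$ |
| $v,\ \delta$ | largest change per cycle of a measurement and of an error rate |
| $\eta$ | calibration accuracy |
| $k$ | number of cycles in a vote |
| $\kappa(\eta)$ | $\min\{\log\log n,\ 1+\log n/\log(1/\eta)\}$, with $\kappa(0)=1$ |

## III. Dynamic median consensus

The protocol works in epochs of $\ell=O(\kappa(\delta))$ cycles. Each epoch contains one pilot cycle, in which everyone sends $+1$, and one vote. Agent $j$ votes $s_j=\operatorname{sign}(z_j-x_j)$, evaluated at the start of the epoch, with $\operatorname{sign}0=+1$. At the end of the epoch agent $i$ applies
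$$x_i\leftarrow x_i+3v\ell\,\hat s_i, \tag{3}$$
where $\hat s_i$ is its outcome of the vote. As in [1], [2], the estimate is driven by signs. Here the signs are counted first, and the agents then take a common step.

**Theorem 1.** *There are $c,C>0$ such that, for all large odd $n$ and all $\delta\in[0,1/2]$,*
$$c\,v\,\kappa(\delta)\le E^*(\delta)\le C\,v\,\kappa(\delta).$$

**Theorem 2.** *There are $c,C>0$ such that the following holds for large odd $n$, uniformly in $\eta\in[0,\bar\varepsilon/4]$.*

*(a) If the channel is calibrated within $\eta$, then $C\kappa(\eta)$ cycles suffice for all agents to find the majority of any input with probability at least $0.9$.*

*(b) For every protocol with $k<c\kappa(\eta)$ cycles, there are time-independent rates within $\eta$ of $\bar\varepsilon/2$ and an input of margin at least $n^{1/500}$ for which agent 1 errs with probability at least $1/2-o(1)$.*

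The rest of this section proves the upper bounds, which need only private randomness.

### A. Proof of Theorem 2(a)

*Announcement.* Agent 1 sends a bit, every agent repeats what it heard in the next cycle, and every agent takes the majority of the $n$ copies. For a given listener the copies are independent, and each is correct with probability at least $(1+(1-2\bar\varepsilon)^2)/2$. This fails with probability $e^{-\Omega(n)}$, on an event determined by the noise in these two cycles. It therefore suffices that agent 1 finds the majority with probability $0.95$.

*Vote without calibration.* This is Gallager's scheme [5], which we check for unequal rates. Form teams of size $\Theta(\log n)$, with a large constant. Everyone repeats its sign $O(\log\log n)$ times, so each member learns the whole word of its team with probability $0.99$.

By the Gilbert–Varshamov bound, the word can be encoded with one 16-ary symbol per member and relative distance $1/2$. Each member sends its symbol with $O(1)$ repetitions. At any listener the symbols are wrong independently, with probability at most $0.02$ each. By the Chernoff bound all words are decoded with probability $1-o(1)$.

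*Vote with calibration.* Fix a small constant $\varepsilon_*$. Choose an odd constant $c_1$ such that the majority of a block of $c_1$ repetitions is wrong with probability at most $\varepsilon_*$. Each agent sends its sign in $2d-1$ blocks.

Consider the link from $j$ to $r$. Let $Y_l$ be the decoded value of block $l$, and $e_l$ its error probability. From its calibration, $r$ computes $\hat e\le\varepsilon_*$ with $|e_l-\hat e|\le c_1\eta$. It evaluates the multilinear extension of majority outside the cube:
$$g_{jr}=\operatorname{Maj}\Big(\frac{Y_1}{1-2\hat e},\dots,\frac{Y_{2d-1}}{1-2\hat e}\Big).$$
Write $Y_l/(1-2\hat e)=s_j(1-2p_l)$. Then
$$g_{jr}=s_j\Big(1-2\sum_{|A|\ge d}\ \prod_{l\in A}p_l\prod_{l\notin A}(1-p_l)\Big).$$
The $p_l$ are independent, and $|p_l|,|1-p_l|\le2$. Moreover, $|\mathbb Ep_l|=|e_l-\hat e|/(1-2\hat e)\le2c_1\eta$ and $\|p_l\|_3\le3\varepsilon_*^{1/3}$. Hence
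$$|\mathbb Eg_{jr}-s_j|\le(16c_1\eta)^d,\qquad \|g_{jr}-s_j\|_3\le(24\varepsilon_*^{1/3})^d. \tag{4}$$
For $\eta\le(16c_1)^{-2}$, some $d=O(1+\log n/\log(1/\eta))$ makes the first bound at most $1/(2n)$. For larger $\eta$ the uncalibrated vote already suffices.

Suppose by symmetry that the majority is $+1$. Put $g_{rr}=s_r$ and $T_r=\sum_jg_{jr}$. Then $\mathbb ET_r\ge1/2$ and $\operatorname{Var}T_r\le n$. Agent $r$ broadcasts $\operatorname{sign}(T_r+\sqrt nG_r)$, where $G_r$ is a private standard normal variable. This report has mean $\mathbb E\operatorname{erf}(T_r/\sqrt{2n})$.

Replace the $g_{jr}$ one at a time by normal variables with the same means and variances. By Taylor's theorem and (4), the mean of the report changes by $O(\varepsilon_*/\sqrt n)$, with an absolute constant. After the replacement it equals
$$\operatorname{erf}\big(\mathbb ET_r/\sqrt{2n+2\operatorname{Var}T_r}\big)\ge\operatorname{erf}\big(1/(4\sqrt n)\big).$$
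For small $\varepsilon_*$, every report thus has mean $\Omega(1/\sqrt n)$.

The reports are independent, so the sum heard by agent 1 has mean $\Omega(\sqrt n)$ and variance at most $n$. After a constant number of repetitions of the whole procedure, the total has the correct sign with probability $0.95$, by Chebyshev's inequality. The faster of the two votes takes $O(\kappa(\eta))$ cycles. ∎

### B. Proof of the upper bound in Theorem 1

A *run* starts from $x_i=0$ and lasts $2T$ epochs, where $T=n+n^{10}$. Rule (3) is not applied in its first $n$ epochs. Two sequences of runs, offset by $T$ epochs, use alternate cycles, and $\ell$ counts the cycles of both. The agents output the estimate of the older run.

If $\delta>n^{-1/\log\log n}$, use the uncalibrated vote. Otherwise put $\delta_1=\max\{\delta,1/n\}$. Each receiver estimates each rate by the error frequency in the last $\lceil\delta_1^{-1/2}\rceil$ pilots, clipped to $[0,\bar\varepsilon]$. The drift over this period is at most $\delta_1^{1/8}$. By Hoeffding's inequality, the sampling error exceeds $\delta_1^{1/8}$ with probability at most $2\exp(-2\delta_1^{-1/4})=n^{-\omega(1)}$. We may therefore use the vote with $\eta=2\delta_1^{1/8}$. In both cases $\ell=O(\kappa(\delta))$.

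Condition on the pilot and announcement noise of a run. Except with probability $n^{-\omega(1)}$, all required calibrations and all announcements succeed. The exceptional event contributes $o(v)$ to the expected error. Outside it, all estimates coincide, and each vote is correct with conditional probability at least $0.95$.

Let $e$ be the absolute error at the start of an epoch and $e'$ the next one, in units of $v\ell$. If $e\ge3$, a correct vote gives $e'\le e-2$. In all cases $e'\le e+4$. Thus
$$\mathbb E\,2^{e'/2}\le0.7\,\mathbb E\,2^{e/2}+12 .$$
Initially $e\le n^{10}$, so $\mathbb E\,2^{e/2}\le41$ in the second half of the run. The expected error there is $O(v\ell)$ in every cycle. ∎

## IV. Lower bound

An unknown channel can make an agent appear slightly louder or quieter. We show that such small changes, spread over many agents, can imitate almost all of the effect that one changed sign has on the collective statistics. The signs then look nearly independent given everything that was said, so their sum cannot be located.

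### A. Reduction to a board

Put $K=(\log n)^{1/100}$. Consider a vote with $k\ge1$ cycles, and a number $\rho$, such that
$$(4/\bar\varepsilon)^{2k+1}\le K,\qquad 0<\rho\le\eta^{4k}. \tag{5}$$
We condition throughout on all random choices of the protocol. Rates will be constant in time.

For the link from $j$ to $r$, give agent $r$ an observation $O_{rj}$ consisting of $k$ pairs $(s_j\nu,\nu')$. All $\nu,\nu'$ are independent signs, equal to $-1$ with the error rate of that link. The entry $O_{rr}$ is a dummy.

In its slot, agent $j$ writes on a noiseless board the bits $b^+,b^-\in\{\pm1\}$ that it would send for $s_j=+1$ and for $s_j=-1$. Using a fresh pair, agent $r$ takes its reception to be $b^+\nu'$ if $b^+=b^-$, and $b^+(s_j\nu)$ otherwise. This reproduces the law of the original execution. Finally agent 1 writes its two possible answers. Each agent writes at most $2k+2\le\log_2K$ bits. The answer of agent 1 is determined by $s_1$ and the board transcript $\pi$.

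The law $Q_{s,\varepsilon}$ of an observation is a polynomial of degree at most $2k$ in $\varepsilon$. For both signs, $Q_{s,1/2}$ is the uniform law $P_0$. Let $\varepsilon_0,\dots,\varepsilon_{2k}$ be equally spaced from $\bar\varepsilon/2-\eta$ to $\bar\varepsilon/2+\eta$. Lagrange interpolation gives
$$P_0=\sum_lc_lQ_{s,\varepsilon_l},\qquad\sum_lc_l=1,\qquad|c_l|\le\frac{(k/\eta)^{2k}}{l!\,(2k-l)!}\le\Big(\frac e\eta\Big)^{2k}.$$
Since $\eta\le1/8$, the numbers $(1+\theta)/(2k+1)-\theta c_l$ form a probability vector whenever $|\theta|\le\eta^{4k}$.

Give agent $j$ a hidden *offset* $\theta_j\in[-\rho,\rho]$. Draw the rates of its outgoing links independently from the $\varepsilon_l$, with these probabilities at $\theta=\theta_j$. Let $P_s$ be the average of the $Q_{s,\varepsilon_l}$. Given signs and offsets, the observations are independent, and $O_{rj}$ has law
$$P_0+\sum_{s=\pm}y_{js}(P_s-P_0),\qquad\text{where } y_j=(1+\theta_j)\mathbf e_{s_j}\in\mathbb R^2. \tag{6}$$

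Formula (6) defines a law for every $y_j$ in the triangle $\mathcal K$ with vertices $0$ and $(1+\rho)\mathbf e_\pm$. Each such law gives every outcome probability at least $1/K$. For $y\in\mathcal K^n$, let $P_y$ be the law of a row $(O_{rj})_j$. For any set $B$ of rows, $P_y(B)$ is affine in each $y_j$, and changing one $y_j$ changes it by a factor of at most $K$. Write $\partial_{js}=\partial/\partial y_{js}$.

Let $B_r$ be the set of rows of agent $r$ consistent with $\pi$. The transcript occurs exactly when every row lies in its set, so its probability is
$$L(y)=\prod_rP_y(B_r).$$

**Lemma 1.** *Let $q=P_y(B)>0$. For a set $A$ of agents, let $\alpha_A$ be the maximum of $|(\prod_{j\in A}\partial_{js_j})P_y(B)|/q$ over all choices of signs. Then*
$$\alpha_A\le K^{|A|},\qquad\sum_j\alpha_j^2\le2K^2\log\frac1q,\qquad\sum_AK^{-2|A|}\alpha_A^2\le\frac1q.$$

*Proof.* Let $\xi_{js}$ be $P_s-P_0$ divided by the law (6), viewed as a function of entry $j$. It has mean zero and $|\xi_{js}|\le K$. The normalized derivative equals $\mathbb E[\prod_{j\in A}\xi_{js_j}\mid B]$, which gives the first bound.

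Conditioning on $B$ has relative entropy $\log(1/q)$. This is at least the sum of the relative entropies of the marginals, so Pinsker's inequality gives the second bound. Products over distinct sets $A$ are orthogonal, so Bessel's inequality for $\mathbf 1_B/q$ gives the third. ∎

**Lemma 2.** *Draw $\pi$ under $y$. Then $\mathbb E[1/P_y(B_r)]\le K$. For a fixed nonempty $A$ and fixed signs, the normalized derivatives $(\prod_{j\in A}\partial_{js_j})P_y(B_r)/P_y(B_r)$ of distinct rows are orthogonal random variables.*

*Proof.* Given the other rows, at most $K$ transcripts can occur, and their sets $B_r$ partition the values of row $r$. The conditional expectation of $1/P_y(B_r)$ is their number.

The rows are independent given $\pi$. The expected product of two normalized derivatives is therefore the expected product of the corresponding functions $\prod\xi$ of two independent rows, which is zero. ∎

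### B. The likelihood of a small group

For the rest of this section set
$$N=\lceil n^{1/10}\rceil,\quad M=\lceil N^{1/20}\rceil,\quad\sigma=N^{-1/8},\quad\rho=n^{-1/100},\quad D=K^6.$$
Note that $e^{O(D)}=n^{o(1)}$.

In *world $w$*, the signs are uniform subject to $S=w$. The offsets are independent $\mathcal N(0,\sigma^2)$ variables conditioned on $[-\rho,\rho]$. Let $y^*$ be the resulting state, and put $w_0=(n-1)/2$.

Independently choose a uniform set $J$ of $N$ agents. Let $\mathcal I_0$ consist of $J$, $\pi$ and the states outside $J$. Given $\mathcal I_0$, regard $\varphi=\log L$ as a function on $\mathcal K^J$, and define
$$a_{js}(y)=\big(\partial_{js}\log P_y(B_r)\big)_r\in\mathbb R^n.$$
Since $P_y(B_r)$ is affine in $y_j$,
$$\partial_{js}\partial_{js'}\varphi=-\langle a_{js},a_{js'}\rangle. \tag{7}$$
Call $j\in J$ *light* if $|a_{js}(y)|^2\le D$ for both $s$ and all $y\in\mathcal K^J$. This depends only on $\mathcal I_0$. Call $j$ *tame* if, in addition, $|\partial_{js}\varphi(y^*)|\le D$ for both $s$.

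**Lemma 3.** *It is likely that all but $o(N)$ agents of $J$ are tame and that*
$$\big|\partial_{is}\partial_{js'}\varphi(y)+\langle a_{is}(0),a_{js'}(0)\rangle\big|\le1/N \tag{8}$$
*for all $i\ne j$ in $J$, all signs, and all $y\in\mathcal K^J$.*

*Proof.* Fix $y^*$. Put $f_r(y)=P_y(B_r)/P_{y^*}(B_r)$, and let $\alpha_{r,A}$ be the numbers of Lemma 1 for $B_r$ at $y^*$. Define
$$X_r=\sum_{j\in J}\alpha_{r,j},\qquad T_r=\sum_{A\subseteq J,\ |A|\ge2}4^{|A|}\alpha_{r,A}.$$
Let $T_r'$ be the part of $T_r$ with $|A|\ge3$.

Since $\sum_{A\subseteq J}N^{-|A|}\le e$, Cauchy–Schwarz gives $T_r^2\le e\sum(16N)^{|A|}\alpha_{r,A}^2$, summed over the same sets as in $T_r$. Also $\Pr(A\subseteq J)\le(N/n)^{|A|}$. Lemmas 1 and 2 then give $\mathbb ET_r^2\lesssim(N^2/n)^2$, and likewise $\mathbb ET_r'^2\lesssim(N^2/n)^3$. These estimates and the same two lemmas give the following bounds in expectation:
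$$\sum_rX_r^2\lesssim N^2,\qquad\sum_rT_r^2\lesssim\frac{N^4}n,\qquad\sum_rT'_r\lesssim\frac{N^3}{\sqrt n},$$
$$\sum_{i\ne j\in J}\sum_r\alpha_{r,i}^2\alpha_{r,j}^2\lesssim\frac{N^2}n,\qquad\sum_{i\ne j\in J}\sum_{s,s'}\Big(\sum_r\partial_{is}\partial_{js'}f_r(y^*)\Big)^2\lesssim\frac{N^2}n.$$
The fourth uses $\log^2(1/q)\le1/q$, and the fifth uses orthogonality. By Markov's inequality, with a further factor $\log n$, all five bounds are likely to hold. Assume that they do.

Expand $f_r$ around $y^*$, using $\|y_j-y_j^*\|_1\le4$. On $\mathcal K^J$ we get $|f_r-1|\le4X_r+T_r$. First derivatives differ from their values at $y^*$ by at most $T_r$, and second derivatives by at most $T_r'$.

In each row, all $\alpha_{r,j}$ with $j\in J$, except the largest, are $\lesssim(N^2/n)^{1/4}$. Moving only the exceptional agent leaves $f_r\in[1/K,K]$. Moving the others adds $\lesssim N^{3/2}n^{-1/4}=o(1/K)$. Hence $1/(2K)\le f_r\le2K$ everywhere.

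For $i\ne j$,
$$\partial_{is}\partial_{js'}\varphi=\sum_r\frac{\partial_{is}\partial_{js'}f_r}{f_r}-\langle a_{is},a_{js'}\rangle.$$
Each of the two terms differs from its value at $y^*$ by
$$\lesssim\sum_r\big[T'_r+(T_r+\alpha_{r,i}\alpha_{r,j})(X_r+T_r)\big]\lesssim N^3/\sqrt n\lesssim N^{-2}.$$
At $y^*$ the first term is $\lesssim N/\sqrt n$ in absolute value. Comparing both $y$ and $0$ with $y^*$ proves (8).

Finally, $|a_{js}(y)|^2\le8K^2\sum_r(\alpha_{r,j}^2+T_r^2)$. For a uniform agent $j$, Lemmas 1 and 2 bound both $\mathbb E\sum_r\alpha_{r,j}^2$ and $\mathbb E(\partial_{js}\varphi(y^*))^2$ by $2K^3$. Markov's inequality gives the claim about tame agents. ∎

Put $b_{js}=a_{js}(0)$ for light $j$, and $b_{js}=0$ otherwise. For a direction $E\in(\mathbb R^2)^J$, write $bE=\sum E_{js}b_{js}$. If (8) holds and $E,E'$ are supported on light agents, then (7) and (8) give, throughout $\mathcal K^J$,
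$$\big|\nabla^2\varphi[E,E']+\langle bE,bE'\rangle\big|\le\frac{\|E\|_1\|E'\|_1}N+2D\sum_j\|E_j\|_1\|E'_j\|_1. \tag{9}$$

### C. Compensating a change of sign

Independently choose a uniform $F\subset J$ of size $M$, and put $H=J\setminus F$. Let $\mathcal I_1$ consist of $\mathcal I_0$, $F$, the signs in $H$ and the offsets in $F$. The remaining unknowns are $\theta_H$ and the indicator $\omega^*\in\{0,1\}^F$ of the plus signs in $F$.

Let $\mathbf B$ be the matrix with columns $b_{i,s_i}$, $i\in H$. For $j\in F$ define
$$R=(I+\mathbf B\mathbf B^{\mathsf T}/\sqrt N)^{-1},\qquad d_j=(1+\theta_j)(b_{j+}-b_{j-}),\qquad h_j=-\mathbf B^{\mathsf T}Rd_j/\sqrt N.$$
These are determined by $\mathcal I_1$. The vector $h_j\in\mathbb R^H$ is the change of offsets that will accompany a change of $s_j$ from minus to plus. It is supported on light agents, and the singular value decomposition of $\mathbf B$ gives
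$$d_j+\mathbf Bh_j=Rd_j,\qquad|\mathbf Bh_j|^2\le|d_j|^2=O(D),\qquad|h_j|^2=O(D/\sqrt N). \tag{10}$$

**Lemma 4.** *In world $w_0$ it is likely that all distinct tame $i,j\in F$ satisfy*
$$|\langle Rb_{is},Rb_{js'}\rangle|\le N^{-1/8}\quad\text{for all }s,s'. \tag{11}$$

*Proof.* We first treat the true signs, in an arbitrary world. Fix $\mathcal I_0$ and $y^*$, so that only $F$ is random. Put $u_j=b_{j,s_j}$, $\Gamma=\sum_{j\in J}u_ju_j^{\mathsf T}$ and $R_J=(I+\Gamma/\sqrt N)^{-1}$. For each $i$,
$$\sum_{j\in J}\langle R_Ju_i,R_Ju_j\rangle^2=u_i^{\mathsf T}R_J^2\Gamma R_J^2u_i\le D\sqrt N.$$
So at most $4DN^{3/4}$ of these inner products exceed $N^{-1/8}/2$ in absolute value. The matrix $R_J$ does not depend on $F$, and the resolvent identity gives $\|R-R_J\|\le MD/\sqrt N$. The expected number of pairs in $F$ that violate (11) at their true signs is therefore $\lesssim M^2N^{-1/4}$.

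Now take an outcome of world $w_0$ in which (8) holds and a tame pair $i,j$ violates (11) at $(s,s')$. Replace $(s_i,s_j)$ by $(s,s')$, keeping the transcript and all other variables. This leaves $\mathcal I_1$ unchanged and produces a violation at the true signs, in one of the worlds $w_0-2,\dots,w_0+2$.

By tameness, (7) and (8), the replacement changes $\varphi$ by $O(D)$. The probability of the sign vector changes by a bounded factor. For a given pair, each new outcome has at most four preimages. The expected number of violating tame pairs, on the event (8), is thus $\lesssim e^{O(D)}M^2N^{-1/4}=o(1)$. ∎

Let $U$ be the lexicographically first largest set of light agents in $F$ whose distinct pairs all satisfy (11). It is determined by $\mathcal I_1$. Put
$$\tilde\theta=\theta_H-\sum_{j\in F}\omega_j^*h_j,\qquad\mathcal I=(\mathcal I_1,\ \tilde\theta,\ \omega^*_{F\setminus U}).$$
Let $\Psi(\omega,\theta_H)$ be $\varphi$ plus the logarithm of the prior density of $\theta_H$, and set
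$$\psi(\omega)=\Psi\Big(\omega,\ \tilde\theta+\sum_j\omega_jh_j\Big).$$
For fixed $\mathcal I_1$ and $\omega$, the passage from $\theta_H$ to $\tilde\theta$ is a translation. Hence, with respect to a measure that does not depend on $w$, the density of $\mathcal I$ in world $w$ is
$$p_w(\mathcal I)=\binom nw^{-1}\sum_\omega e^{\psi(\omega)}. \tag{12}$$
The sum is over those $\omega$ that agree with $\omega^*$ outside $U$ and give $S=w$.

**Lemma 5.** *In world $w_0$ the following is likely. We have $|U|=(1-o(1))M$, and*
$$\psi(\omega)=\psi(\omega^*)+\sum_{j\in U}\lambda_j(\omega_j-\omega^*_j)+o(1)$$
*uniformly over $\omega\in\{0,1\}^F$ agreeing with $\omega^*$ outside $U$. All but $o(M)$ of the $\lambda_j$ are $O(D)$.*

*Proof.* Assume the conclusions of Lemmas 3 and 4. It is likely that all but $o(M)$ agents of $F$ are tame, which gives the size of $U$. It is also likely that all offsets lie in $[-\rho/2,\rho/2]$. Since $\sum_j|h_j|\lesssim N^{-1/5}=o(\rho)$, none of the shifts below then leaves $[-\rho,\rho]$.

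Extend $\psi$ to $[0,1]^F$ by putting $y_j=(1+\theta_j)(\omega_j\mathbf e_++(1-\omega_j)\mathbf e_-)$. Increasing $\omega_j$ moves $y$ in a direction $E^j$ with $bE^j=Rd_j$ and $\|E^j\|_1\le4+\sqrt N|h_j|\lesssim N^{1/4}$. For distinct $i,j\in U$, relations (9)–(11) give
$$\Big|\frac{\partial^2\psi}{\partial\omega_i\partial\omega_j}\Big|\lesssim|\langle Rd_i,Rd_j\rangle|+N^{-1/2}+\frac{|h_i||h_j|}{\sigma^2}\lesssim N^{-1/8}.$$
Define $\lambda_j$ by changing only coordinate $j$ of $\omega^*$. The error of the additive formula is then $\lesssim M^2N^{-1/8}=o(1)$.

To bound $\lambda_j$, put $\Delta_\pm=\Psi(\omega^*,\theta_H\pm h_j)-\Psi(\omega^*,\theta_H)$. Given only $\mathcal I_1$ and $\omega^*$, the vector $h_j$ is fixed and $\theta_H$ has density proportional to $e^{\Psi}$. Thus $\mathbb Ee^{\Delta_\pm}\le1$, and it is likely that $\Delta_\pm\le D$ for all but $o(M)$ agents $j$. By (9) and (10), $\Delta_++\Delta_-\ge-O(D)$. For those agents, therefore, $|\Delta_\pm|=O(D)$.

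For tame $j$, changing the sign alone changes $\Psi$ by $O(D)$. By (9) and (10), the mixed difference of the sign change and the shift is also $O(D)$. Adding the three terms gives $\lambda_j=O(D)$. ∎

### D. Indistinguishability

**Lemma 6.** *Let $|U|=M'$ and $0.4M'\le m\le0.6M'$. Suppose $|\lambda_j|\le D'$ for at least $0.9M'$ indices. Put $Z_m=\sum_{|\omega|=m}e^{\langle\lambda,\omega\rangle}$, summed over $\omega\in\{0,1\}^U$. If $u$ is a positive integer with $u^2e^{D'}=o(M')$, then $Z_{m+u}Z_{m-u}\ge(1-o(1))Z_m^2$.*

*Proof.* Draw $\omega,\omega'$ independently with $m$ ones each, with probabilities proportional to the summands of $Z_m$. Let $2l$ be their Hamming distance. Grouping pairs by $\omega+\omega'$ gives
$$\frac{Z_{m+u}Z_{m-u}}{Z_m^2}=\mathbb E\,\frac{\binom{2l}{l+u}}{\binom{2l}l}.$$
The quotient on the right is at least $1-u^2/l$ when $l\ge u$.

Fix $\omega$. The total weight at distance $2l$ is proportional to a product of two elementary symmetric polynomials $\mathsf e_l$. One is in the numbers $e^{-\lambda_j}$ on the ones of $\omega$, and the other is in the numbers $e^{\lambda_j}$ on its zeros. Each list has at least $0.3M'$ entries that are at least $e^{-D'}$, so
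$$(l+1)\,\mathsf e_{l+1}\ge(0.3M'-l)\,e^{-D'}\mathsf e_l.$$
The weight therefore grows by a factor of at least 4 at each step up to $l_0=\lfloor M'e^{-D'}/10\rfloor$. So $l\ge l_0/2$ with probability $1-o(1)$, and $u^2=o(l_0)$. ∎

*Proof of Theorem 2(b).* If $k=0$, agent 1 sees only its own sign and the claim is immediate. If $1\le k<c\kappa(\eta)$ and $c$ is small, then (5) holds with $\rho=n^{-1/100}$.

Put $u=\lceil n^{1/500}\rceil+1$, so that $u^2e^{O(D)}=o(M)$. In world $w_0$ it is likely that a fraction $1/2+o(1)$ of the signs in $F$, and hence in $U$, are plus. Combine (12), Lemmas 5 and 6, and the inequality $\binom n{w_0}^2\ge\binom n{w_0+u}\binom n{w_0-u}$. This shows that
$$p_{w_0+u}(\mathcal I)\,p_{w_0-u}(\mathcal I)\ge(1-o(1))\,p_{w_0}(\mathcal I)^2$$
is likely in world $w_0$. Taking square roots and integrating gives $\int\sqrt{p_{w_0+u}\,p_{w_0-u}}\ge1-o(1)$. The laws of $\mathcal I$ in worlds $w_0\pm u$ thus have total variation distance $o(1)$.

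The variable $\mathcal I$ contains $\pi$, and it contains $s_1$ except with probability $N/n$. So the answer of agent 1 has almost the same law in the two worlds. Their majorities are opposite, and their margins exceed $n^{1/500}$. Agent 1 therefore errs in one of them with probability at least $1/2-o(1)$. Averaging yields a fixed input and fixed rates with this error probability. ∎

*Proof of the lower bound in Theorem 1.* Put $\eta=\min\{\delta,\bar\varepsilon/4\}$, so that $\kappa(\eta)=\kappa(\delta)$ for large $n$. Let $k$ be the largest integer below $c\kappa(\eta)$, and fix any time $t_0$.

Through cycle $t_0$, let all measurements be 0 and all rates be $\bar\varepsilon/2$. This history can be generated from shared randomness. Then let the rates take constant values within $\eta$ of $\bar\varepsilon/2$. Put $z_j(t_0+i)=s_jvi$ for $i\le k+1$, and keep the measurements constant afterwards. This satisfies (1) and (2).

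The sign of $x_1(t_0+k+1)$ is the outcome of a vote with $k$ cycles, while the median is $\pm v(k+1)$. By Theorem 2(b), the expected error is at least $(1/2-o(1))v(k+1)$ for some admissible choice. Since $t_0$ is arbitrary, $E^*(\delta)=\Omega(v\kappa(\delta))$. ∎

## V. Analysis of rank accuracy

The exponent $1/500$ reflects the size of the group $J$. For constant uncertainty and polynomially small failure probability, a different argument gives the sharp exponent.

**Theorem 3.** *Let $n$ be large and odd.*

*(a) With shared randomness and no calibration, two cycles decide every vote of margin at least $C\sqrt n\log n$, with failure probability at most $1/n$.*

*(b) Fix $\gamma\in(0,1/2)$ and $\eta\in(0,\bar\varepsilon/4]$. Suppose agent 1 errs with probability at most $n^{-\gamma}$ on every input of margin at least $n^{1/2-\gamma}$, for all time-independent rates within $\eta$ of $\bar\varepsilon/2$. Then $k=\Omega(\log\log n)$, with a constant that also depends on $\gamma$ and $\eta$.*

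For (a), everyone first sends its sign. Form $\Theta(n/\log n)$ teams of size $\Theta(\log n)$, and assign to each team an independent uniformly chosen agent. In the second cycle, the members repeat what they heard from that agent. As in the announcement, every listener recovers all sampled signs, except with total probability $n^{-2}$. Hoeffding's inequality for the sample gives the claim.

For (b), suppose $1\le k\le c\log\log n$ with $c$ small; the case $k=0$ is trivial. Then (5) holds with $\rho=(\log n)^{-\gamma/1000}$, and we use the model of Section IV-A. We show that, for most agents, the likelihood is nearly a polynomial of low degree in the offset.

### A. Smooth cutoffs

Number the bits on the board by $\tau$. Let $B^-_\tau$ and $B_\tau$ be the consistent sets of the writer before and after bit $\tau$. Put $\bar B_\tau=B_\tau^-\setminus B_\tau$ and $p_\tau=P_y(\bar B_\tau)/P_y(B^-_\tau)$. Let $V_j(y)$ be the vector whose entries, over all $\tau$ and $s$, are
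$$\partial_{js}\log P_y(B_\tau)\qquad\text{and}\qquad\sqrt{p_\tau}\;\partial_{js}\log P_y(\bar B_\tau).$$
The second entry is zero if $\bar B_\tau$ is empty. Changing $y_j$ changes each entry by a factor of at most $K^2$. Define
$$\mu_j=\max\{0,\ 1-K^{-5}|V_j|\},\qquad\text{with }V_j\text{ evaluated at }y_j=0.$$
Thus $\mu_j$ does not depend on $y_j$.

**Lemma 7.** *For every $y\in\mathcal K^n$, with $\pi$ drawn under $y$:*

1. *The expected number of $j$ with $\mu_j<1/2$ is $o(n)$.*
2. $\sum_{i\ne j}\mathbb E(\mu_j-\min_{y_i}\mu_j)^2\lesssim n$.
3. *Fix $j,s$, and put $a_r=\partial_{js}\log P_y(B_r)$ and $h=\sum_ra_r$. On $\{\mu_j>0\}$ we have $\sum_ra_r^2\le K^{14}$. For all real $\lambda$, $\mathbb E[e^{\lambda h};\ \mu_j>0]\le e^{3\lambda^2K^{14}}$.*

*Proof.* There are at most $nK$ bits, and
$$\frac{p_\tau}{P_y(\bar B_\tau)}=\frac1{P_y(B_\tau^-)}\le\frac1{P_y(B_\tau)}. \tag{13}$$
By Lemma 2 the right side has expectation at most $K$. Lemma 1 gives $\mathbb E\sum_j|V_j(y)|^2\le8K^4n$. Setting $y_j=0$ costs a factor $K^4$, and Markov's inequality gives part 1.

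For part 2, take the numbers $\alpha_A$ of a set $B$ at $y$. At any point that differs from $y$ only in agents $i$ and $j$,
$$|\partial_{js}\log P(B)|\lesssim\alpha_j+\alpha_{ij},\qquad|\partial_{is'}\partial_{js}\log P(B)|\lesssim\alpha_{ij}+\alpha_i\alpha_j.$$
At such points $p_\tau$ changes by a factor of at most $K^4$. Differentiate the entries of $V_j$ with respect to $y_i$, square, and sum over $i\ne j$. By Lemma 1, the entries of the first kind contribute $\lesssim1/P_y(B_\tau)$. Those of the second kind contribute $\lesssim p_\tau/P_y(\bar B_\tau)$, where we use $\bar B_\tau\subseteq B_\tau^-$ for the derivative of $p_\tau$. Summing over $\tau$ and using (13) proves part 2.

For part 3, $\mu_j>0$ implies $|V_j(y)|^2\le K^{14}$, which gives the first assertion. The derivative $\partial_{js}$ of the log-probability of the partial transcript is a martingale ending at $h$. Its increments are $\partial_{js}\log P_y(B_\tau)-\partial_{js}\log P_y(B_\tau^-)$. Let $Q$ be the sum of their squares and their conditional variances. Then $Q\le5|V_j(y)|^2$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$, applied to each increment, gives $\mathbb Ee^{\lambda h-\lambda^2Q/2}\le1$, as in [15]. This proves part 3. ∎

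### B. Proof of Theorem 3(b)

Put $d=\lceil100\log n/\log\log n\rceil$. Let all signs be independent and uniform. Let the offsets be independent and uniform on $d+1$ equally spaced points from $-\rho$ to $\rho$.

Let $c(\theta)$ be the Lagrange weights on these points that evaluate polynomials of degree $d$ at $\theta=-1$. They satisfy $|c(\theta)|\le(2e/\rho)^d\lesssim n^{\gamma/10}$. Define
$$\zeta_j=2(d+1)\,s_j\,c(\theta_j),\qquad\Lambda_j=\frac{L(y\text{ with }y_j=0)}{L(y)}.$$

*An identity.* Let $G$ depend on $\pi$, on the states of agents other than $j$, and on $s_j$. Suppose $|G|\le1$, and $G=0$ when $\mu_j=0$. We claim that
$$\mathbb E[\zeta_jG]=\mathbb E\big[\Lambda_j\,(G|_{s_j=+}-G|_{s_j=-})\big]+O(n^{-9}). \tag{14}$$

Fix the other states and a sign $s$. At $y_j=(1+\theta)\mathbf e_s$, the likelihood equals its value at $\mathbf e_s$ times $\prod_r(1+\theta a_r)$, with $a_r$ taken at $y_j=\mathbf e_s$. For complex $\theta$, this product has modulus at most $\exp(|\theta||h|+|\theta|^2\sum a_r^2/2)$.

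Apply Cauchy's estimate on the circle $|\theta|=K^{10}$ and part 3 of Lemma 7. On $\{\mu_j>0\}$, the coefficient of $\theta^m$ has $L^1$ norm at most $e^{O(K^{34})}K^{-10m}$. The terms of degree above $d$ therefore total $\lesssim n^{-10}$ for $|\theta|\le1$. On the other terms the weights $c(\theta)$ extrapolate exactly to $\theta=-1$, that is, to $y_j=0$. Taking the difference over the two signs proves (14).

*Second moment.* Put $Z=\sum_{j\ge2}\mu_j\zeta_j$. For a pair $i\ne j$, let $\mu_j^-=\min_{y_i}\mu_j$ and $\mu_i^-=\min_{y_j}\mu_i$. Neither depends on the state of $i$ or of $j$. Write
$$\mu_i\mu_j=(\mu_i-\mu_i^-)(\mu_j-\mu_j^-)+\mu_i^-\mu_j+\mu_i\mu_j^--\mu_i^-\mu_j^-.$$
After multiplication by $\zeta_i\zeta_j$, each of the last three terms has expectation $O(n^{-8})$, by (14) at $i$ or at $j$. Part 2 of Lemma 7 bounds the sum of the first terms. Hence $\|Z\|_2\lesssim n^{1/2+\gamma/10}$.

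Let $W=\lceil n^{1/2-\gamma/2}\rceil$ and $f(S)=\max\{0,W-|S-w_0|\}$. Let $\mathcal A$ be the event that agent 1 answers plus. Since $\|f(S)\|_2=O(Wn^{-\gamma/4})$,
$$\big|\mathbb E[Zf(S)\mathbf 1_{\mathcal A}]\big|\lesssim W\,n^{1/2-3\gamma/20}. \tag{15}$$

*Correlation.* Let $S_j$ count the plus signs other than $s_j$. By (14), the expectation in (15) equals
$$\sum_{j\ge2}\mathbb E\big[\mu_j\Lambda_j\,(f(S_j+1)-f(S_j))\,\mathbf 1_{\mathcal A}\big]+o(1). \tag{16}$$
Condition on the state $y$. With $s=s_j$ we have $\Lambda_j=\prod_r(1-(1+\theta_j)a_r)$, and every factor is at least $1/K$. Therefore
$$-2|h|-4K\sum a_r^2\le\log\Lambda_j\le2|h|.$$
By parts 1 and 3 of Lemma 7, $\mathbb E(\mu_j\Lambda_j)^2\lesssim1$, and it is likely that $\mu_j\Lambda_j\ge e^{-O(K^{15})}$ for at least half of the agents.

Put $\Delta=n^{1/2-\gamma}+2$. If $w_0+\Delta\le S<w_0+W$, all increments of $f$ in (16) equal $-1$, and $\mathcal A$ is likely. This range has probability $\Omega(W/\sqrt n)$, so it contributes at most $-Wn^{1/2-o(1)}$.

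Positive terms require $w_0-W\le S\le w_0$. Where $S\le w_0-\Delta$, the event $\mathcal A$ has conditional probability at most $n^{-\gamma}$. By Cauchy–Schwarz, this range contributes $\lesssim Wn^{1/2-\gamma/2}$. The remaining range has probability $O(\Delta/\sqrt n)$, and its contribution obeys the same bound.

Thus (16) has absolute value at least $Wn^{1/2-o(1)}$, which contradicts (15). ∎

## VI. Conclusion

On a fully connected one-bit channel with independent errors, the optimal error of dynamic median consensus is $\Theta(v\kappa(\delta))$. A sign-based update attains it when combined with pilot symbols and a suitable vote. The lower bound applies to every protocol, however long it has observed the channel.

The results are asymptotic, the constants have not been optimized, and no simulations or experiments are reported. The square-root threshold of Theorem 3 is proved only for constant uncertainty and polynomially small failure probability. For vanishing uncertainty or constant failure probability, our lower bound reaches margin $n^{1/500}$. Closing that gap, and treating multi-hop topologies, remain open.
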